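\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\C}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\prf}{\medskip\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Sharp Bounds on the Ground-State Entropy of Random Vertex Cover\\ at Large Finite Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove matching lower and upper bounds on the entropy of minimum vertex covers of an Erd\H{o}s--R\'enyi random graph whose mean connectivity $c$ is fixed and sufficiently large. With probability tending to one as the graph grows, the entropy per vertex is
$\frac{4W^3}{e^2c^2}\bigl[\ln 2+\frac{4W^3}{e^2c}\ln\frac98+O(\ln^2 c/c)\bigr]$, where $We^W=ec/2$.
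As a function of the ground-state energy density, it is determined up to a relative error $O(\ln^{10}c/c^2)$. An analogue of the leading term was known for connectivities that grow as a power of the graph size. We also find, with the same relative error $O(\ln^{10}c/c^2)$, the relation between the densities of frozen and unfrozen vertices in every cluster of ground states. It is the relation suggested by the one-step replica-symmetry-breaking iteration of Zhou and Zhou, and it excludes the replica-symmetric one.
\end{abstract}

\maketitle

%
% Introduction
%

An optimization problem on a sparse random graph usually has exponentially many ground states. Their entropy is much more fragile than their energy. In the vertex-cover problem one extra vertex changes the energy by at most one, but it can replace the whole set of ground states. The concentration and interpolation arguments that control the energy \cite{BGT,Salez} therefore say little about the entropy.

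Weigt and Hartmann computed the entropy of minimum vertex covers under the replica-symmetric (RS) assumption \cite{WH}. Zhou and Zhou \cite{ZZ} proposed a zero-temperature cavity iteration, with one step of replica-symmetry breaking (1RSB), for mean connectivities $c>e$. It tracks the vertices that are unfrozen inside a cluster of solutions, and it suppresses divergences by rounding probabilities below a cutoff $\epsilon$ to zero. The stability of such solutions was studied further in Ref.~\cite{ZZZ}. These calculations are not rigorous, and they do not tell how large a correction a better theory could bring.

Rigorous work has mostly concerned the energy. It is known asymptotically for large $c$ \cite{Frieze,DM}, and exactly for random regular graphs of large degree \cite{DSS}. At fixed large $c$, isolated edges give a lower bound on the entropy density that is exponentially small in $c$. The first moment and the known energy estimates give an upper bound $O(\ln^3c/c^2)$. We know of no sharper bounds in this regime. The closest result is due to Chen and Guo \cite{CG} and concerns graphs with $N$ vertices and $c=N^\delta$, $0<\delta<1/3$. They count independent sets whose size is a fixed quantile of the independence number. Given that such sets exist, the logarithm of their number is asymptotic to $(4\ln2/e^2)N\ln^3c/c^2$.

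In this paper we treat the exact ground states at fixed large $c$. We obtain the leading term and the first correction to it. In terms of the energy we obtain all corrections of relative order $1/c$, logarithmic factors included. The main step is a rigorous cavity argument for a uniformly chosen cluster, in which the 1RSB re-weighting is derived rather than assumed. Several ingredients come from earlier work. The gap in the overlaps of large independent sets goes back to Refs.~\cite{COE,GS}, and the description of a cluster by frozen vertices and exchangeable pairs to Refs.~\cite{DSS,BH}. The bound on the number of clusters uses the argument of Lemma 4.8 of Ref.~\cite{CG}.

%
% Definitions and results
%

We begin with the definitions. The graph $G$ has $N$ vertices, and each pair is an edge independently with probability $p=c/N$. Minimum vertex covers are the complements of maximum independent sets, and we work with the latter. Let $k=k(G)$ be their size and $S^0$ the logarithm of their number. The ratio $k/N$ converges in probability to a constant $\alpha=\alpha(c)$ \cite{BGT}, so the energy density is $1-\alpha$. Put
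\[
L=\ln c,\qquad We^W=\frac{ec}{2},\qquad \rho=\frac{L^5}{c^2},\qquad \eta=(c\rho)^2=\frac{L^{10}}{c^2}.
\]
Unless stated otherwise, $o(1)$ and ``with high probability'' (whp) refer to $N\to\infty$ at fixed $c$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\stmt{Theorem 1} \emph{There is a constant $c_0$ such that for every fixed $c\ge c_0$, with $\mu=c\alpha e^{-c\alpha}$, whp}
\begin{equation}
\frac{S^0}{N}=\frac{\mu}{2}\Bigl[\Bigl(1-\alpha-\frac{\mu}{2\alpha}\Bigr)\ln2+\frac{c\mu}{2}\ln\frac98+O(\eta)\Bigr].
\label{eq:main}
\end{equation}
\emph{In particular, whp}
\begin{equation}
\frac{S^0}{N}=\frac{4W^3}{e^2c^2}\Bigl[\ln2+\frac{4W^3}{e^2c}\ln\frac98+O\Bigl(\frac{L^2}{c}\Bigr)\Bigr].
\label{eq:explicit}
\end{equation}

The corrections $c\mu$, $\mu/\alpha$ and $\alpha$ in Eq.~(\ref{eq:main}) have orders $L^3/c$, $L^2/c$ and $L/c$.

Join two maximum independent sets $I,J$ if $|I\setminus J|\le\rho N$. The connected classes are the \emph{clusters}. Their number is $K=K(G)$, and $\langle\cdot\rangle_G$ is the uniform average over them. For a cluster $\C$, the \emph{frozen} set $F$ consists of the vertices that lie in all its members, and so are never covered. The \emph{unfrozen} set $U$ consists of those that lie in some members but not in all. We write $f=|F|/N$ and $u=|U|/N$. Let $\pi_i$ be the fraction of members of $\C$ that do not contain $i$.

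\stmt{Theorem 2} \emph{For every fixed $c\ge c_0$, whp every cluster $\C$ satisfies}
\begin{equation}
u=(1-f)\,cf e^{-cf}\,[1+O(\eta)],
\label{eq:u}
\end{equation}
\emph{and $N^{-1}\ln|\C|$ is given by the right side of Eq.~(\ref{eq:main}). For $0<\epsilon<1$, the expected fraction of vertices with $0<\pi_i<\epsilon$ in a uniformly chosen cluster is at most $\epsilon^{(\log_2c)/2}+o(1)$.}
\medskip

To compare this with Ref.~\cite{ZZ}, let $P_0$ and $P_1$ be the probabilities that a new vertex $i$ has no frozen neighbor and exactly one frozen neighbor. The RS rules give $u=cfe^{-cf}$, which Eq.~(\ref{eq:u}) excludes because $f=\Theta(L/c)\gg\eta$. In the 1RSB rules, all cases with a frozen neighbor carry the same extra weight $e^{-y}$. Eliminating $y$ gives $u_i=(1-f_i)P_1/(1-P_0)$. If each factor is replaced by its mean, this is Eq.~(\ref{eq:u}). That replacement is heuristic, and we use it only for this comparison.

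%
% The energy
%

The proofs need an estimate of $\alpha$. Let $g_c(x)=\ln(e/x)-cx/2$. This function decreases and vanishes at $a(c)=2W/c=e^{1-W}$. The expected number of independent sets of size $xN$ is at most $\exp[Nxg_c(x)+o(N)]$, so $\alpha\le a(c)$.

For the other direction we combine two published theorems. Salez \cite{Salez} proved that the limiting independence ratio of a random graph with prescribed degrees is a concave function of the limiting degree distribution. Ding, Sly and Sun \cite{DSS} proved that for $d$-regular graphs, with $d$ large, this ratio is
\[
\alpha_d=q\,\frac{1-q+dq\theta/2}{1-q^2(1-\theta)},\qquad \theta=\frac{(1-q)^d}{q\,[1-(1-q)^{d-1}]},
\]
where $q\sim2\ln d/d$ solves
\[
\ln[1-q(1-\theta)]+(d/2-1)\ln[1-q^2(1-\theta)]=\alpha_d\ln\theta .
\]
As $d\to\infty$ we have $\theta=d^{-1+o(1)}$ and $\alpha_d-q=O(q^2+dq^2\theta)$. The last equation expands to
\[
q+dq^2/2-\alpha_d(\ln q+dq)=O\bigl(dq^2(q+\theta)\bigr).
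\]
With $\alpha_d$ held fixed, the left side is stationary at $q=\alpha_d$, where it equals $\alpha_dg_d(\alpha_d)$, and its second derivative is $O(d)$. Hence $g_d(\alpha_d)=O(dq(q+\theta))$. Since $g_d'\le-d/2$, we get $\alpha_d-a(d)=O(q(q+\theta))$. It follows that $d(q-a(d))\to0$, so $\theta=O(q)$ and $\alpha_d=a(d)+O(\ln^2d/d^2)$.

The degrees of $G$ are asymptotically Poisson, so concavity gives $\alpha\ge\sum_{c/2\le d\le2c}\alpha_d\,e^{-c}c^d/d!$. The function $a$ is bounded and convex on $[0,\infty)$, because $W$ is nonnegative and concave in $c$. The omitted Poisson tails are exponentially small, and Jensen's inequality yields
\begin{equation}
0\le a(c)-\alpha=O(L^2/c^2).
\label{eq:energy}
\end{equation}
With $g=g_c(\alpha)$, we shall use the consequences
\[
c\alpha=2L+O(\ln L),\qquad e^{-c\alpha}=\Theta(L^2/c^2),\qquad 0\le\alpha g=O(L^3/c^2).
\]

%
% Geometry of the ground states
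%

Next we describe the geometry of the ground states. Write $\partial v$ for the set of neighbors of $v$. Given a maximum independent set $I$ and a set $S$ disjoint from it, let $\Gamma(S)$ be the set of vertices of $I$ with a neighbor in $S$.

\stmt{Lemma 1} \emph{Whp every maximum independent set $I$ of $G$ has the following two properties.}
\begin{enumerate}
\item[(a)] \emph{Every independent set $J$ with $|J|\ge k-1$ has $|I\cap J|\le\rho N$ or $|I\setminus J|\le\rho N$.}
\item[(b)] \emph{Every set $S$ disjoint from $I$ with $\rho N\le|S|\le2\rho N$ has $|\Gamma(S)|>2|S|$.}
\end{enumerate}
\emph{The same holds for $G$ with one given vertex deleted.}

\prf We may restrict to $k=\alpha N+o(N)$. The expected number of independent sets $I$ of such a size is at most $e^{N\alpha g+o(N)}$. Condition on one of them being independent.

For (a), let $|I\cap J|=xN$ and $|I\setminus J|=zN$ with $x,z>\rho$. Up to errors $o(N)$ in the exponent we may take $x+z=\alpha$ and $|J\setminus I|=zN$. The expected number of such independent sets $J$ is at most $e^{N\psi+o(N)}$, where
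\begin{align*}
\psi&=x\ln\frac\alpha x+z\ln\frac\alpha z+z\ln\frac ez-cxz-\frac{cz^2}2\\
&=x\ln\frac\alpha x+2z\ln\frac\alpha z+zg-\frac{cxz}2 .
\end{align*}
If $x\le z$, the inequality $z\ln(\alpha/z)\le x$ gives
\[
\psi\le x\bigl[\ln(e\alpha^2/x)+cx/2\bigr]+\alpha g .
\]
If $z\le x$, we also use that $I$ is maximum. All but at most one of the vertices of $I\setminus J$ must have a neighbor in $J\setminus I$, since those without one can be added to $J$. This requirement concerns pairs not used so far. It has probability at most $N(cz)^{zN-1}$. With $x\ln(\alpha/x)\le z$ we find
\[
\psi+z\ln(cz)\le z\bigl[\ln(c\alpha^3/z)+cz/2\bigr]+\alpha g .
\]
Both square brackets are convex in their variable. For large $c$ they are below $-1$ at $\rho$ and at $\alpha/2$, hence also in between. The expected number of pairs violating (a) is thus at most $e^{N(2\alpha g-\rho)+o(N)}=o(1)$.

For (b), let $|S|=s$ and $|\Gamma(S)|=r\le2s$. The expected number of such sets is at most
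\[
\binom Ns\sum_{r\le2s}\binom kr(ps)^r(1-p)^{s(k-r)}
\le\Bigl[\frac{e^2N}{s}(kp)^2e^{-p(k-2s)}\Bigr]^s .
\]
The last bracket is $O(1/L)$. The total is therefore at most $e^{N(\alpha g-\rho)+o(N)}=o(1)$. Deleting a vertex affects none of these bounds. \done

Call a graph \emph{clustered} if it satisfies (a) and (b) and $|k/N-\alpha|\le\delta_N$. Here $\delta_N\to0$ slowly enough that this holds whp. In a clustered graph the relation $|I\setminus J|\le\rho N$ between maximum independent sets is transitive, by (a). Members of different clusters share at most $\rho N$ vertices.

Fix a cluster $\C$ of a clustered graph. An independent set $J$ is \emph{close} to $\C$ if $|J|\ge k-1$ and $|I\setminus J|\le\rho N$ for some $I\in\C$. By (a), this then holds for all $I\in\C$. Let $T\supseteq F\cup U$ be the union of the close sets, and let $D$ be the set of vertices of $F$ with a neighbor in $T$. We claim that for every $I\in\C$,
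\begin{equation}
|T\setminus I|<\rho N,\qquad |D\cup(T\setminus F)|\le3\rho N .
\label{eq:small}
\end{equation}
Since $I$ is maximum, every independent set $B$ disjoint from $I$ has $|\Gamma(B)|\ge|B|$. If $B=J\setminus I$ with $J$ close, then $|\Gamma(B)|\le|I\setminus J|\le|B|+1$. For such a $B$ and any $S$ disjoint from $I$,
\begin{equation}
|\Gamma(S\cup B)|\le|\Gamma(S)|+|\Gamma(B)|-|\Gamma(S\cap B)|\le|\Gamma(S)|+|\Gamma(B)|-|S\cap B| .
\label{eq:submod}
\end{equation}
Starting from $S=\emptyset$, build $T\setminus I$ by adding these sets $B$ one at a time, skipping those already contained in $S$. By Eq.~(\ref{eq:submod}), each step raises $|\Gamma(S)|-|S|$ by at most one. It raises $|S|$ by at least one and at most $\rho N$. So $|\Gamma(S)|\le2|S|$ throughout, and by (b) the size of $S$ never reaches $\rho N$. Finally, $\Gamma(T\setminus I)$ contains both $D$ and $I\setminus F$. This proves Eq.~(\ref{eq:small}). In particular $u\le3\rho$ and $f=\alpha+O(\rho)$.

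\stmt{Lemma 2} \emph{The number $K$ of clusters is bounded in probability.}

\prf Fix $j\ge1$ and put $n=\lceil e^{jc\alpha}\rceil$. Suppose that $G$ is clustered and $K\ge n$, and choose members of $n$ different clusters. Add $j$ new vertices, again with edge probability $p$. Let $X$ count the chosen sets that have no edge to a new vertex. Given $G$,
\[
\E X=n(1-p)^{jk}\ge1-o(1),\qquad \E X^2\le\E X+(\E X)^2(1-p)^{-j\rho N}.
\]
So $X>0$ with probability at least $\frac12e^{-jc\rho}-o(1)$. Whp the new vertices are pairwise nonadjacent. When both events occur, all $j$ new vertices lie in every maximum independent set of the enlarged graph. By symmetry this has probability at most $\alpha^j+o(1)$. Hence $\Prob(K\ge n)\le2(\alpha e^{c\rho})^j+o(1)$, and $\alpha e^{c\rho}<1$. \done

No edge joins $F$ to $U$. In a clustered graph, $\C$ therefore consists of all sets $F\cup M$ with $M$ a maximum independent set of the induced graph $G[U]$. Thus $\C$ is a product over the components of $G[U]$. Each vertex of $U$ lies in some sets $M$ but not in all. So $G[U]$ has no isolated vertex, and no vertex adjacent to two leaves. Let $n_s$ be the number of components of $G[U]$ that have exactly $s$ vertices outside $I\in\C$. It does not depend on the choice of $I$.

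\stmt{Lemma 3} \emph{In a clustered graph, a component counted by $n_s$ has at most $2s$ vertices. Moreover}
\[
\E\bigl[\I(G\text{ clustered})\,\langle n_s\rangle_G\bigr]\le N(4\sqrt c\,)^{-s}\qquad(s\ge1).
\]

\prf Let $S$ and $A$ be the parts of the component outside and inside $I$, so that $A=\Gamma(S)$. The set $S$ is a union of sets $B=J\setminus I$, where $J\in\C$ agrees with $I$ outside the component. These have $|\Gamma(B)|\le|B|$, so Eq.~(\ref{eq:submod}) gives $|A|\le|S|=s$. Also $s<\rho N$ by Eq.~(\ref{eq:small}).

For disjoint sets $I,S$, let $\cE(I,S)$ be the following event. The set $A$ of neighbors of $S$ in $I$ has size at most $|S|$, and $S\cup A$ is connected by edges with an end in $S$. This event depends only on pairs that meet $S$. Let $|I|=k$ with $|k/N-\alpha|\le\delta_N$, and $|S|=s<\rho N$. A union bound over $A$ and over spanning trees gives
\begin{align}
\binom Ns\Prob(\cE(I,S))&\le\sum_{r=1}^s\frac{N^sk^r}{s!\,r!}(s+r)^{s+r-2}p^{s+r-1}e^{-ps(k-s)}+\frac{N^s}{s!}s^{s-2}p^{s-1}e^{-psk}\nonumber\\
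&\le N\bigl[4e^2c\,kp\,e^{-p(k-s)}\bigr]^s\le N(4\sqrt c\,)^{-s}.
\label{eq:tree}
\end{align}
The separate term is the case $A=\emptyset$. We used $(s+r)^{s+r}\le(2e)^{s+r}s!\,r!$, and that the bracket is $O(L^3/c)$.

It remains to avoid paying for the choice of $I$. Fix a total order on the subsets of the vertex set. A \emph{leader} of a graph is a maximum independent set that precedes every other one with which it shares more than $\rho N$ vertices. Let $\ell\ge1$ be the number of leaders. In a clustered graph the leaders are the first members of the clusters.

Let $I$ be a leader of a clustered $G$, and let $S$ be disjoint from $I$. The maximum independent sets of $G-S$ are those of $G$ that avoid $S$. So $I$ is a leader of $G-S$, and $\ell(G-S)\le K(G)$. Thus
\[
\frac{\I(G\text{ clustered},\ I\text{ a leader of }G)}{K(G)}\le\frac{\I(I\text{ a leader of }G-S)}{\ell(G-S)} .
\]
The right side is independent of $\cE(I,S)$, and its sum over $I$ is one. Multiply by $\I(\cE(I,S))$, sum over $S$ and over $I$ of the allowed sizes, and apply Eq.~(\ref{eq:tree}). \done

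Since $K\le N$ whp, Lemma 3 shows that whp every component of $G[U]$, in every cluster, has at most $2\ln N$ vertices. It also proves the last assertion of Theorem 2. A component counted by $n_s$ has at most $2^s$ maximum independent sets, so its vertices have $\pi_i\ge2^{-s}$. The expected fraction of vertices with $0<\pi_i<\epsilon$ is therefore at most
\[
\sum_{s>\log_2(1/\epsilon)}2s\,(4\sqrt c\,)^{-s}+o(1)\le\epsilon^{(\log_2c)/2}+o(1).
\]

%
% The cavity step
%

We now come to the cavity step. The \emph{profile} of a cluster is the vector $(f,u,b,t)$. Here $bN$ is the number of vertices of degree at least two in $G[U]$, and $tN$ is the number of inner vertices of those components that are paths on four vertices. Put $m=cfe^{-cf}$, so that $m=\Theta(L^3/c^2)$ in a clustered graph. Below, $h$ is a fixed continuous function on $[0,1]^4$, evaluated at the profile.

Fix a vertex $v$ and let $H=G-v$. Choose a cluster $\C$ of $H$ uniformly, independently of the edges at $v$. Until the end of the cavity step, $F,U,T,D$ and the profile refer to this cluster, except inside $\langle\cdot\rangle_G$. Densities are still normalized by $N$. Let
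\[
R=\langle\I(v\in F)\rangle_G
\]
be the fraction of the clusters of $G$ in which $v$ is frozen. All quantities below are bounded, so graphs that are not clustered or have a large unfrozen component contribute $o(1)$ to expectations.

Suppose that $G$ and $H$ are clustered. If $k(G)>k(H)$, then $R=1$. Otherwise $\C$ lies in a cluster $\hC$ of $G$, and $\C=\{I\in\hC:v\notin I\}$. The map $\C\mapsto\hC$ is a bijection onto the clusters of $G$ in which $v$ is not frozen, and $1-R=K(H)/K(G)$. So for any function $\phi$ on the clusters of $G$,
\begin{equation}
\langle\I(v\notin F)\,\phi\rangle_G=(1-R)\,\langle\phi(\hC)\rangle_H ,
\label{eq:bijection}
\end{equation}
where the right side is zero if $R=1$. Passing from $\hC$ to $\C$ affects only the unfrozen component of $v$, if there is one. Hence whp their profiles differ by $O(\ln N/N)$.

\stmt{Lemma 4} \emph{Let $\tau$ be one of $u,b,t$. Let $\mathcal V_\tau$ be the event that $k(G)=k(H)$ and $v$ is among the vertices counted by $\tau$ in $\hC$. Then}
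\begin{align}
\E\langle h\rangle_G&=\E h+o(1),\label{eq:stationary}\\
\E[Rh]&=\E[fh]+o(1),\label{eq:R}\\
\E[\tau h]&=\E[(1-R)\,\I(\mathcal V_\tau)\,h]+o(1).\label{eq:tau}
\end{align}

\prf Let $Z$ be the number of isolated vertices of $G$. At fixed $c$ its mean and variance are of order $N$, so $Z/\E Z\to1$ in mean square. By symmetry,
\[
\E[\langle h\rangle_G\mid v\text{ isolated}]=\E[Z\langle h\rangle_G]/\E Z=\E\langle h\rangle_G+o(1).
\]
The event that $v$ is isolated is independent of $H$. On this event the clusters of $G$ are those of $H$ with $v$ added to every member. This gives Eq.~(\ref{eq:stationary}).

Take $\phi=h$ in Eq.~(\ref{eq:bijection}). By symmetry the left side has mean $\E\langle(1-f)h\rangle_G$, while the right side has mean $\E[(1-R)h]+o(1)$. With Eq.~(\ref{eq:stationary}) this gives Eq.~(\ref{eq:R}). For Eq.~(\ref{eq:tau}), argue in the same way with $\phi=h\,\I(v\text{ is counted by }\tau)$. \done

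The factor $1-R$ plays the role of the 1RSB re-weighting. Equation~(\ref{eq:R}) gives its mean, but we need its mean on the rare event that $v$ has exactly one frozen neighbor. Let $\Delta=\partial v\cap(F\cup U)$ and $\cE_1=\{|\Delta\cap F|=1\}$, so that $\Prob(\cE_1\mid H,\C)=m+o(1)$. The next lemma says that $R$ hardly depends on $\Delta$.

\stmt{Lemma 5} \emph{There is an absolute constant $B_0$ such that, for $h\ge0$,}
\begin{equation}
\E[(1-R)\,\I(\cE_1)\,h]\le\E[(1-f+B_0\eta)\,mh]+o(1).
\label{eq:upper}
\end{equation}
\emph{Let $\cE\subseteq\cE_1$ be determined by $H$, $\C$ and $\Delta$. Suppose that $\Prob(\cE\mid H,\C)\ge Q-o(1)$ for clustered $H$, where $Q$ is a continuous function of the profile. Then}
\begin{equation}
\E[(1-R)\,\I(\cE)\,h]\ge\E\bigl[\bigl((1-f)Q-B_0\eta m\bigr)h\bigr]-o(1).
\label{eq:lower}
\end{equation}

\prf Resample the edges between $v$ and $F\cup U$. Call the resulting graph $G'$, with corresponding $\Delta'$ and $R'$. Given $H$ and $\C$, the graph $G'$ has the same law as $G$ and is independent of $\Delta$.

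Suppose that $H,G,G'$ are clustered, $\Delta\cap F\ne\emptyset$ and $R>0$. We claim that $G$ determines sets $J_1,\dots,J_l$, each with at most $2\rho N$ vertices in $F\cup U$, such that
\begin{equation}
R'\ge R\,l'/l,\qquad l'=|\{i:J_i\cap\Delta'=\emptyset\}| .
\label{eq:witness}
\end{equation}
There are two cases.
\begin{enumerate}
\item[(1)] If $k(G)>k(H)$, take $l=1$ and let $J_1$ be a maximum independent set of $H$ that avoids $\partial v$. It is not in $\C$, because $\Delta$ meets $F$. If it avoids $\Delta'$, then $k(G')>k(H)$ and $R'=1$.
\item[(2)] If $k(G)=k(H)$, then $v$ is frozen in $l=K(G)-K(H)$ clusters of $G$, and $R=l/(K(H)+l)$. Choose a member $J_i\cup\{v\}$ of each. These share at most $\rho N$ vertices with each other and with any maximum independent set of $H$. The $l'$ of them that avoid $\Delta'$ are independent in $G'$. So either $k(G')>k(H)$ and $R'=1$, or they lie in $l'$ different clusters of $G'$ in which $v$ is frozen. In the latter case $R'\ge l'/(K(H)+l')\ge Rl'/l$.
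\end{enumerate}
In both cases $J_i$ shares at most $\rho N$ vertices with a member of $\C$. By Eq.~(\ref{eq:small}) it shares at most $2\rho N$ with $F\cup U$. This proves the claim.

Given $G$ and $\C$, each $J_i$ avoids $\Delta'$ with probability at least $1-2c\rho$. So
\[
\E[R\,\I(\cE)h]\le(1+3c\rho)\,\E[R'\,\I(\cE)h]+o(1).
\]
Since $R'$ and $\cE$ are independent given $H$ and $\C$,
\[
\E[(1-R)\I(\cE)h]\ge\E[(1-R')Qh]-3c\rho\,\E[R'mh]-o(1).
\]
Equation~(\ref{eq:R}) holds for $R'$ as well, and $c\rho f=O(\eta)$. This gives Eq.~(\ref{eq:lower}).

For the upper bound, exchange $G$ and $G'$ in Eq.~(\ref{eq:witness}). Given $G'$ and $\C$, the probability that $\cE_1$ holds and $\Delta$ avoids a given $J_i$ is at least
\[
c(f-2\rho)e^{-cf}(1-2c\rho)-o(1)\ge(1-4c\rho)m-o(1).
\]
Therefore
\begin{align*}
\E[R\,\I(\cE_1)h]&\ge(1-4c\rho)\,\E\bigl[\bigl(R'-\I(\Delta'\cap F=\emptyset)\bigr)mh\bigr]-o(1)\\
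&=(1-4c\rho)\,\E[(f-e^{-cf})mh]-o(1).
\end{align*}
As $e^{-cf}=O(\eta)$, Eq.~(\ref{eq:upper}) follows. \done

It remains to decide when $v$ is unfrozen in $\hC$. As noted in Ref.~\cite{ZZ}, this involves configurations of the cavity graph one level above the ground state. That is why close sets were allowed to have size $k-1$. Let $\mathcal X$ be the event that $v$ has no neighbor in $F\setminus D$ and at least two neighbors in $D\cup(T\setminus F)$. For clustered $H$, Eq.~(\ref{eq:small}) gives
\begin{equation}
\Prob(\mathcal X\mid H,\C)\le e^{-c(f-3\rho)}(3c\rho)^2=O(\eta m).
\label{eq:X}
\end{equation}

\stmt{Lemma 6} \emph{Let $G$ and $H$ be clustered, with $k(G)=k(H)$.}
\begin{enumerate}
\item[(a)] \emph{If $\cE_1$ holds and $|\Delta\cap U|\le1$, then $\mathcal V_u$ holds.}
\item[(b)] \emph{If $\Delta=\{w,z\}$, where $w\in F\setminus D$ and $z$ lies in a two-vertex component of $H[U]$, then $\mathcal V_t$ holds.}
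\item[(c)] \emph{Outside $\mathcal X$, the event $\mathcal V_u$ implies $\cE_1$, and $\mathcal V_b$ implies both $\cE_1$ and $\Delta\cap U\ne\emptyset$.}
\end{enumerate}

\prf In (a), some $I\in\C$ contains only one neighbor of $v$. Exchanging that neighbor for $v$ gives a member of $\hC$.

For the other parts suppose that $v$ is unfrozen in $\hC$. Every member of $\hC$ that contains $v$ has the form $J\cup\{v\}$, where $J$ is close to $\C$ and avoids $\partial v$. Assume first that $v$ has a neighbor $w\in F\setminus D$. Then $w$ has no neighbor in $J$, so $J\cup\{w\}\in\C$. Hence $F\setminus\{w\}\subseteq J\subseteq F\cup U$. It follows that $w$ is the only neighbor of $v$ in $F$, and that the unfrozen set of $\hC$ is exactly $U\cup\{v,w\}$. This proves (c) in this case. Together with (a) it also proves (b), since the component of $v$ is then the path $w,v,z,z'$, where $z'$ is the partner of $z$.

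Now assume that $v$ has no neighbor in $F\setminus D$ and that $\mathcal X$ fails. Then $v$ has at most one neighbor in $T$. It must have one in $F$, for otherwise some member of $\C$ would avoid $\partial v$ and $k(G)$ would exceed $k(H)$. So $\cE_1$ holds. The unfrozen set of $\hC$ lies in $T\cup\{v\}$, so $\mathcal V_b$ fails. \done

%
% Evaluation of the entropy
%

We can now finish the proofs of Theorems 1 and 2. The event in Lemma 6(a) has conditional probability at least $m-O(\eta m)$. For the event in Lemma 6(b), recall that no vertex of $H[U]$ is adjacent to two leaves. In a component with more than two vertices, at least half of the vertices therefore have degree at least two. So the two-vertex components contain $\sigma N$ vertices with $u-2b\le\sigma\le3\rho$. The conditional probability of that event is at least
\[
c(f-3\rho)\,c\sigma\,e^{-c(f+3\rho)}-o(1)\ge c(u-2b)m-O(\eta m).
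\]
Finally, $\Prob(\cE_1,\ \Delta\cap U\ne\emptyset\mid H,\C)\le cum+o(1)$.

Insert these estimates and Eq.~(\ref{eq:X}) into Eq.~(\ref{eq:tau}), using Lemma 6. For $u$ use both parts of Lemma 5, for $t$ use Eq.~(\ref{eq:lower}), and for $b$ use only $1-R\le1$. We obtain an absolute constant $B_1$ such that $\E[\varphi h]\le o(1)$ for every continuous $h\ge0$, where $\varphi$ is any of the four functions
\[
\pm\bigl(u-(1-f)m\bigr)-B_1\eta m,\qquad b-cum-B_1\eta m,\qquad c(u-2b)m-t-B_1\eta m .
\]
Take $h=\max(\varphi,0)$. By Eq.~(\ref{eq:stationary}), $\E\langle\max(\varphi,0)^2\rangle_G\to0$. Each cluster has weight $1/K$ in this average, and $K$ is bounded in probability. Hence whp $\varphi\le o(1)$ on \emph{every} cluster of $G$.

Since $u\le3\rho$, these inequalities give $b=O(c\rho m)$ and so $cbm=O(\eta m)$. Also $t\le b$ by definition. We conclude that whp every cluster of $G$ satisfies
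\begin{equation}
u=(1-f)m+O(\eta m),\qquad b=cum+O(\eta m),\qquad t=cum+O(\eta m).
\label{eq:profile}
\end{equation}
The first relation is Eq.~(\ref{eq:u}).

The components of $G[U]$ other than single edges and four-vertex paths contain at most $2(b-t)N=O(\eta mN)$ vertices. A single edge has two maximum independent sets, each of size one. A four-vertex path has three, each of size two, and there are $tN/2$ such paths. Therefore
\begin{equation}
\frac{\ln|\C|}{N}=\frac u2\ln2+\frac t2\ln\frac34+O(\eta m),\qquad \alpha-f=\frac u2+O(\eta m).
\label{eq:count}
\end{equation}
The term $\ln\frac34$ is the edge entropy of Ref.~\cite{ZZ} when both cavity probabilities equal $1/2$.

To eliminate $f$, use $\alpha-f=O(\rho)$ and expand
\[
m=\mu\bigl[1+(c-1/\alpha)(\alpha-f)+O(\eta)\bigr].
\]
First this shows that $m$, $u$ and $2(\alpha-f)$ all equal $\mu[1+O(c\rho)]$. Substituting back into Eq.~(\ref{eq:profile}) gives
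\[
u=\mu\Bigl[1-\alpha+\frac{c\mu}2-\frac{\mu}{2\alpha}+O(\eta)\Bigr],\qquad t=c\mu^2+O(\eta\mu).
\]
Since $\ln2+2\ln\frac34=\ln\frac98$, Eq.~(\ref{eq:count}) shows that $N^{-1}\ln|\C|$ equals the right side of Eq.~(\ref{eq:main}). This completes the proof of Theorem 2.

The entropy $S^0$ exceeds the largest $\ln|\C|$ by at most $\ln K$, so Eq.~(\ref{eq:main}) follows from Lemma 2. By Eq.~(\ref{eq:energy}), $c\alpha=2W+O(L^2/c)$, and hence
\[
\mu=\frac{8W^3}{e^2c^2}\bigl[1+O(L^2/c)\bigr].
\]
This gives Eq.~(\ref{eq:explicit}) and completes the proof of Theorem 1.

%
% Conclusion
%

To summarize, at fixed large connectivity the ground-state entropy of random vertex cover is bounded from both sides by Eq.~(\ref{eq:main}). Once the energy is known, no theory, whatever its number of replica-symmetry-breaking steps, can improve on this expression by more than $O(\ln^{13}c/c^4)$ per vertex. The re-weighting factor $1-f$ contributes a term of order $\ln^4c/c^3$, so it cannot be dropped at this precision. Within a cluster, nonzero probabilities below a cutoff $\epsilon$ occur on an expected fraction of the vertices that is at most a high power of $\epsilon$.

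We have not computed $c_0$, and the results do not cover moderate connectivities such as the value $c=10$ studied in Ref.~\cite{ZZ}. We have also not proved that $S^0/N$ converges, or that the population dynamics of Ref.~\cite{ZZ} returns its exact value.

\begin{thebibliography}{12}

\bibitem{BGT}
M. Bayati, D. Gamarnik, and P. Tetali, Ann. Probab. \textbf{41}, 4080 (2013).

\bibitem{Salez}
J. Salez, Combin. Probab. Comput. \textbf{25}, 436 (2016).

\bibitem{WH}
M. Weigt and A. K. Hartmann, Phys. Rev. E \textbf{63}, 056127 (2001).

\bibitem{ZZ}
J. Zhou and H. Zhou, \emph{Ground-state entropy of the random vertex-cover problem}, arXiv:0810.0584.

\bibitem{ZZZ}
P. Zhang, Y. Zeng, and H. Zhou, Phys. Rev. E \textbf{80}, 021122 (2009); arXiv:0901.2635.

\bibitem{Frieze}
A. M. Frieze, Discrete Math. \textbf{81}, 171 (1990).

\bibitem{DM}
V. Dani and C. Moore, \emph{Independent sets in random graphs from the weighted second moment method}, arXiv:1011.0180.

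\bibitem{DSS}
J. Ding, A. Sly, and N. Sun, Acta Math. \textbf{217}, 263 (2016).

\bibitem{CG}
Y. Chen and X. Guo, \emph{Recovery of planted independent sets and pointwise anti-concentration of the independence number}, arXiv:2612.44343.

\bibitem{COE}
A. Coja-Oghlan and C. Efthymiou, Random Struct. Algorithms \textbf{47}, 436 (2015).

\bibitem{GS}
D. Gamarnik and M. Sudan, Ann. Probab. \textbf{45}, 2353 (2017).

\bibitem{BH}
T. Bohman and J. Hofstad, Forum Math. Sigma \textbf{12}, e24 (2024).

\end{thebibliography}

\end{document}
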